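# Thresholds on the Rician Factor for the Optimality of Shell Codes over Noncoherent Block-Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate that is lost on a single-antenna Rician block-fading channel, with no *a priori* channel state information, when an average-power constraint is replaced by the requirement that all coherence blocks carry equal energy. Let $T$ be the block size and $\kappa$ the Rician factor. If $\kappa<T-2$, the loss is exactly zero above an explicit SNR, so that shell codes achieve capacity. If $\kappa\ge T-2$, the loss is positive at every SNR. When the SNR is fixed, $T\to\infty$, and $\kappa/T\to k$, a second threshold appears. The loss per block is eventually zero for $k<1$, decays exponentially in $T$ for $1<k<2$, and has a positive limit for $k>2$. We determine the exponent and the limit.

## I. Introduction

Nonasymptotic bounds for block-fading channels are usually derived under a power constraint on each coherence block. Östman, Durisi, and Ström [1] require all blocks to have the same energy. This makes the uniform distribution on a sphere (a *shell code*) the natural input, and it yields bounds that are numerically tight from Rayleigh fading ($\kappa=0$) to an almost unfaded channel ($\kappa=10^3$).

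The constraint plays different roles at the two ends of this range. Under strong fading, the receiver can hardly measure the transmitted energy, and little is lost by fixing it. Without fading, the optimal input is Gaussian, and the energy of a block carries information. In this paper, we ask how strong the line-of-sight component must be before it pays to vary the energy, and how much is then gained.

*Relevant prior art:* For Rayleigh fading, the optimal input is isotropic [2], and its norm takes finitely many values [3]. Shell codes are asymptotically optimal for long blocks [2] and at high SNR [4], [5]. Yang *et al.* [6] bounded the capacity by duality and proposed the shell-induced output distribution as auxiliary distribution, a choice that we also make. A high-SNR normal approximation under a per-block constraint was obtained in [7].

For Rician fading with $T=1$, Gursoy, Poor, and Verdú [8] proved that the optimal average-power-limited input has bounded support. The authors of [9], which extends [1], pointed out that for large $\kappa$ a shell in each block falls short of a single shell over the whole packet. To our knowledge, the value of $\kappa$ at which this loss sets in has not been studied.

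The closest exact result concerns the unfaded vector Gaussian channel under a peak constraint. Dytso *et al.* [10] characterized the radii for which a single sphere is optimal. They used estimation-theoretic identities, together with a sign-change argument that reduces the optimality condition to a test at the origin. Our Theorem 2 has a similar structure. Under an average-power constraint, however, unbounded inputs must be controlled too, and these determine the threshold.

*Contributions:* We prove that shell codes achieve the average-power capacity at some SNR if and only if $\kappa<T-2$. More precisely, let $\rho$ be the SNR and $\delta=T-2-\kappa$. The condition $\delta\rho\ge1$ is always necessary. For $\rho\ge10^3$ ($\rho\ge10^5$ if $T=3$), the condition $\delta\rho\ge18\log\rho$ is sufficient, and a single scalar inequality is necessary and sufficient. The main tool is Costa's concavity of entropy power [11].

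We then fix an arbitrary SNR and let $T\to\infty$ with $\kappa/T\to k\ne1$. We find three regimes, separated by $k=1$ and $k=2$. Neither boundary depends on the SNR. All our results concern capacity, i.e., coding over many blocks.

*Notation:* Vectors are written in boldface, and logarithms are natural. We denote relative entropy by $D(\cdot\|\cdot)$, and a gamma random variable with shape $m$ and unit scale by $\Gamma_m$. Finally, $\phi(x)=x-1-\log x$.

## II. System Model

Within a coherence block of $T$ channel uses ($n_c$ in [1]), the output is

$$\mathbf Y=H\mathbf x+\mathbf W,\qquad H\sim\mathcal{CN}\big(\sqrt{\kappa/K},\,1/K\big),\quad \mathbf W\sim\mathcal{CN}(\mathbf 0,\mathsf I_T),$$

where $K=1+\kappa$. Fading and noise are mutually independent and independent across blocks. Only their distributions are known to the transmitter and the receiver. If each codeword of $\ell$ blocks has energy at most $\ell T\rho$, where $\rho>0$, the capacity per block is

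$$C=\sup\{I(\mathbf X;\mathbf Y):\mathbb E\|\mathbf X\|^2\le T\rho\}.$$

We call $a=\|\mathbf x\|^2/T$ the *power* of $\mathbf x$, and we write $P_{\mathbf x}$ for the law of $\mathbf Y$ given $\mathbf x$. The *shell input* of power $a$ is $\sqrt{Ta}\,\mathbf U$, with $\mathbf U$ uniform on the unit sphere of $\mathbb C^T$. Let $Q_a$, $h(a)$, and $I(a)$ be its output law, output entropy, and mutual information. By unitary invariance, $I(\rho)$ is the capacity per block under the equal-energy constraint of [1]. The quantity of interest is the loss

$$\Delta=C-I(\rho)\ge0 .$$

Throughout,

$$\tau=\frac TK,\qquad \alpha=\frac1{1+\tau\rho},\qquad \delta=T-2-\kappa .$$

If $\mathbf x$ lies along the first axis, then $Y_1\sim\mathcal{CN}(\sqrt{\kappa\tau a},1+\tau a)$ and the other entries of $\mathbf Y$ contain only noise. Hence,

$$I(a)=h(a)-T\log(\pi e)-\log(1+\tau a).\tag{1}$$

The received energy $R=\|\mathbf Y\|^2$ is distributed as $R_a=|Y_1|^2+\Gamma_{T-1}$, with independent terms. It increases stochastically with $a$, has mean $T(1+a)$, and satisfies, for $t<1/(1+\tau a)$,

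$$\log\mathbb E e^{tR_a}=-(T-1)\log(1-t)-\log\big(1-(1+\tau a)t\big)+\frac{\kappa\tau a t}{1-(1+\tau a)t}.\tag{2}$$

Since $Q_a$ and $Q_\rho$ are isotropic, every $\mathbf x$ of power $a$ satisfies

$$d(a):=D(P_{\mathbf x}\|Q_\rho)=I(a)+D(Q_a\|Q_\rho).$$

We define

$$G(a)=I(\rho)+I'(\rho)(a-\rho)-d(a).$$

The difference $d-I$ is nonnegative and vanishes at $\rho$, so $G(\rho)=G'(\rho)=0$.

We shall bound $\Delta$ from above by duality: $I(\mathbf X;\mathbf Y)\le\mathbb E D(P_{\mathbf X}\|Q)$ for every law $Q$ [12, Th. 5.1]. Thus, provided that $I'(\rho)\ge0$,

$$D(P_{\mathbf x}\|Q)\le I(\rho)+I'(\rho)(a-\rho)+\epsilon\ \text{ for all }\mathbf x\quad\Longrightarrow\quad\Delta\le\epsilon.\tag{3}$$

For lower bounds, we use the shell of power $a>\rho$ with a small probability $\theta$, and the shell of power $a_\theta=\rho-\theta(a-\rho)/(1-\theta)$ otherwise. The output law is $\bar Q_\theta=(1-\theta)Q_{a_\theta}+\theta Q_a$, and the chain rule gives

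$$\Delta\ge(1-\theta)\big[I(a_\theta)-I(\rho)\big]+\theta\big[I(a)-I(\rho)+D(Q_a\|\bar Q_\theta)\big].\tag{4}$$

## III. Conditions for the Optimality of Shell Codes

### A. An Auxiliary Lemma

Our conditions involve the normalized Fisher information of $Q_\rho$,

$$j=\frac1T\,\mathbb E\big\|\mathbb E[\mathbf W\mid\mathbf Y]\big\|^2\in(0,1),$$

where the input is the shell of power $\rho$. Let $\mathbf Z=\sqrt T H\mathbf U$, which has zero mean and covariance $\mathsf I_T$. The I-MMSE relation [13] states that $h'(a)$ is the minimum mean-square error in estimating $\mathbf Z$ from $\sqrt a\,\mathbf Z+\mathbf W$. Comparing with the linear estimator and using (1), we obtain

$$h'(a)\le\frac T{1+a},\qquad \rho h'(\rho)=T(1-j),\qquad \rho I'(\rho)=T(1-j)-(1-\alpha).\tag{5}$$

In particular, $j\ge1/(1+\rho)$. The next lemma gives upper bounds.

**Lemma 1.** *Let $T\ge2$ and $\omega=\mathbb E[1/(1+\rho|H|^2)]$. Then $j\le\omega+\alpha/T$, and*

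$$\omega\le\frac{\log(1+\rho)}\rho,\qquad \omega\le\frac1{1+\rho}+\frac{8\log(1+\rho)}{K(1+\rho)}.\tag{6}$$

*Proof:* Write the density of $Q_\rho$ as $\pi^{-T}e^{-V(\|\mathbf y\|^2)}$, so that

$$e^{-V(\|\mathbf y\|^2)}=\mathbb E\,e^{-\|\mathbf y-\sqrt\rho\mathbf Z\|^2}.\tag{7}$$

Differentiation gives $\mathbb E[\mathbf W\mid\mathbf Y]=V'(R)\mathbf Y$. Hence, $Tj=\mathbb E[RV'(R)^2]$.

The variable $\alpha|Y_1|^2$ is distributed as $\Gamma_{N+1}$, where $N$ is Poisson with mean $\kappa(1-\alpha)$. We can therefore write $R=S(1+\tau\rho B)$, where, given $N$, the variables $S\sim\Gamma_{T+N}$ and $B\sim\mathrm{Beta}(N+1,T-1)$ are independent. It follows that $e^{-V(r)}$ is a mixture of the functions $r^Ne^{-r/(1+\tau\rho B)}$, and so

$$RV'(R)=\mathbb E[S-N\mid R].$$

Furthermore,

$$\mathbb E\Big[\frac{(S-N)^2}S\,\Big|\,N\Big]=\frac{T(T-1)+N}{T+N-1}=\big(T(T-1)+N\big)\,\mathbb E\Big[\frac1S\,\Big|\,N\Big].$$

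Jensen's inequality now yields

$$Tj\le\mathbb E\frac{(S-N)^2}R=T(T-1)\,\mathbb E\frac1R+\mathbb E\frac NR .$$

The last term is at most $\alpha\,\mathbb E[N/\Gamma_{N+1}]\le\alpha$.

For the first term, we use $1/R=\int_0^\infty e^{-tR}dt$ and substitute $u=t/(1+t)$. This gives

$$(T-1)\,\mathbb E\frac1R=\int_0^1(T-1)(1-u)^{T-2}\,\mathbb Ee^{-uT\rho|H|^2}du=\mathbb Ee^{-TB_0\rho|H|^2},$$

where $B_0\sim\mathrm{Beta}(1,T-1)$. By Jensen's inequality, this expectation can only increase if $T$ is replaced by an independent $\Gamma_T$. Since $\Gamma_TB_0$ is a unit exponential, the result is $\omega$. This proves that $j\le\omega+\alpha/T$.

To prove (6), let

$$L(t)=\mathbb Ee^{-t|H|^2}=(1+t/K)^{-1}e^{-y},\qquad y=\frac{\kappa t}{K+t}.$$

The inequality $e^{-y}\le(1+y)^{-1}$ gives $L(t)\le1/(1+t)$. The inequality $e^{-y}\le(1+y/2)^{-2}$ gives

$$L(t)+L'(t)=L(t)\frac{t(t+2K-1)}{(K+t)^2}\le\frac{2t\,e^{-y}}{K(1+t/K)^2}\le\frac{2t}{K(1+t/2)^2}\le\frac8{K(1+t)}.$$

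We insert these bounds into the identities

$$\omega=\int_0^\infty e^{-u}L(\rho u)\,du,\qquad \omega-\frac1{1+\rho}=\frac\rho{1+\rho}\int_0^\infty e^{-u}(L+L')(\rho u)\,du,$$

and use $\int_0^\infty e^{-u}(1+\rho u)^{-1}du\le\rho^{-1}\log(1+\rho)$ [14, Eq. 5.1.20]. ∎

### B. A Necessary Condition

As in [8], we examine the optimality condition at very large input power.

**Theorem 1.** *If $\Delta=0$, then*

$$T(1-j)\ge(\kappa+2)(1-\alpha).\tag{A}$$

*Furthermore, (A) implies $\delta\rho\ge1$. In particular, if $\kappa\ge T-2$, then $\Delta>0$ at every SNR.*

*Proof:* Divide (4) by $\theta$ and let $\theta\to0$. Since $\bar Q_\theta\to Q_\rho$ weakly and relative entropy is lower semicontinuous, $\Delta=0$ implies $G(a)\ge0$ for all $a>\rho$.

For $0<t<\alpha$, the variational formula for relative entropy gives

$$d(a)\ge tT(1+a)-\log\mathbb Ee^{tR_\rho},$$

and the last term is finite by (2). Letting $a\to\infty$ and then $t\to\alpha$, we obtain $I'(\rho)\ge T\alpha$. By (5) and the identity $T\alpha\rho=K(1-\alpha)$, this is (A).

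Inserting $j\ge1/(1+\rho)$ and $1-\alpha=T\rho/(K+T\rho)$ into (A) gives $K+T\rho\ge(K+1)(1+\rho)$, i.e., $\delta\rho\ge1$. ∎

### C. A Sufficient Condition

**Theorem 2.** *If (A) holds and*

$$T\phi(j)\ge2\phi(\alpha)+\kappa(1-\alpha),\tag{B}$$

*then $\Delta=0$.*

*Proof:* Costa's theorem [11] states that the entropy power of $\mathbf Z+\sqrt t\,\mathbf W$ is a concave function $g(t)$ of $t>0$. Since $e^{h(a)/T}$ is proportional to $a\,g(1/a)$, it is concave too, and it lies below its tangent at $\rho$. By (5), this means that

$$h(\rho x)\le h(\rho)+T\log\big(j+(1-j)x\big),\qquad x\ge0.$$

Next, $Q_a$ is obtained from $P_{\mathbf x}$ by a uniformly random rotation. Data processing, applied to two inputs along the first axis, gives

$$D(Q_{\rho x}\|Q_\rho)\le\phi\big(\alpha+(1-\alpha)x\big)+\kappa(1-\alpha)(\sqrt x-1)^2 .$$

We combine these two bounds with (1) and (5). For all values of the parameters, we obtain

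$$G(\rho x)\ge F(x):=T\phi\big(j+(1-j)x\big)-2\phi\big(\alpha+(1-\alpha)x\big)-\kappa(1-\alpha)(\sqrt x-1)^2.\tag{8}$$

Note that $F(1)=0$, and that (B) states that $F(0)\ge0$. Let $b=j/(1-j)$ and $b_0=\alpha/(1-\alpha)$. Then

$$F'(x)=\frac{x-1}{x+b}\,\Psi,\qquad \Psi=T(1-j)-(1-\alpha)\Big[2\,\frac{x+b}{x+b_0}+\kappa\,\frac{x+b}{x+\sqrt x}\Big].$$

In terms of $z=1/(x+b)\in[0,1/b)$, the bracket equals

$$\frac2{1-(b-b_0)z}+\frac\kappa{1-bz+\sqrt{z(1-bz)}}.$$

Both denominators are positive and concave, so $\Psi$ is concave in $z$. By (A), it is nonnegative at $z=0$. Hence, there is an $x_0\in[0,\infty]$ such that $\Psi<0$ for $0<x<x_0$ and $\Psi\ge0$ for $x>x_0$.

If $x_0\ge1$, then $F$ is strictly increasing on $[0,1]$, which contradicts $F(0)\ge F(1)$. So $x_0<1$. The function $F$ is then nondecreasing on $[0,x_0]$, nonincreasing on $[x_0,1]$, and nondecreasing on $[1,\infty)$. Thus $F\ge0$, and hence $G\ge0$.

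Since (A) implies $I'(\rho)>0$, the claim follows from (3) with $Q=Q_\rho$. ∎

### D. The Threshold $\kappa=T-2$

**Theorem 3.** *Let $\rho\ge10^3$, and let $\rho\ge10^5$ if $T=3$. Then $\Delta=0$ if and only if (A) holds. For such $\rho$, condition (A) holds whenever $\delta\rho\ge18\log\rho$.*

*Proof:* If $\delta\le0$, then (A) fails and $\Delta>0$ by Theorem 1. Assume that $\delta>0$, so that $T\ge3$, $K<T$, and $\alpha\le1/(1+\rho)$.

For the first claim, it suffices to verify (B). By Lemma 1,

$$j\le\bar\jmath:=\frac{\log(1+\rho)+1/3}{\rho},$$

so $T\phi(j)\ge T(\log(1/\bar\jmath)-1)$. On the other side, $1/\alpha\le(1+\rho)T/K$, and convexity in $K\in[1,T]$ gives

$$K+2\log(T/K)\le\max\{T,1+2\log T\}\le T+0.2 .$$

The right-hand side of (B) is therefore at most $2\log(1+\rho)+T-2.7$. Thus, (B) follows from

$$T\big(\log(1/\bar\jmath)-2\big)\ge2\log(1+\rho)-2.7 .$$

At $(T,\rho)=(3,10^5)$, the left side exceeds $21.1$ and the right side is below $20.4$. At $(4,10^3)$, the corresponding values are $11.7$ and $11.2$. The left side increases with $T$. For $\rho\ge10^3$, its derivative with respect to $\log\rho$ is at least $6T/7>2$. Hence, (B) holds on the whole stated range.

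For the second claim, write (A) as $Tj\le\delta+(K+1)\alpha$. By Lemma 1, it suffices to show that $T\omega\le\delta+K\alpha$. The function $K\alpha=K^2/(K+T\rho)$ is convex in $K$, and its tangent at $K=T$ yields

$$\delta+K\alpha\ge\frac T{1+\rho}+\frac{\delta\rho^2-1-2\rho}{(1+\rho)^2}.$$

By (6) and $T/K\le\delta+2$, it is enough that

$$\delta\rho^2\ge1+2\rho+8(\delta+2)(1+\rho)\log(1+\rho).$$

For $\rho\ge10^3$, the right-hand side is at most $0.06\,\delta\rho^2+16.4\,\rho\log\rho$. The inequality therefore holds if $\delta\rho\ge18\log\rho$. ∎

*Remark:* By Theorems 1 and 3, the following are equivalent: $\kappa<T-2$; shell codes achieve capacity at some SNR; shell codes achieve capacity at every sufficiently large SNR.

## IV. The Loss for Long Coherence Blocks

In this section, $\rho>0$ is fixed, $T\to\infty$, and $\kappa/T\to k$. For $0<k\le\infty$, let

$$v=\frac{1+2\rho+2\rho^2/k}{(1+\rho)^2}.$$

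By (2), this is the limiting ratio between the variances of $R$ under $Q_\rho$ and under $\mathcal{CN}(\mathbf 0,(1+\rho)\mathsf I_T)$. Note that $v>1$ if and only if $k<2$.

For $0<k<\infty$, let $c=1+\rho/k$ and define

$$\psi(t)=-\log(1-t)+\frac{\rho t}{1-ct},\qquad \Lambda(x)=\sup_{t<1/c}\{tx-\psi(t)\},\qquad \gamma(x)=\phi\Big(\frac x{1+\rho}\Big)-\Lambda(x).$$

The function $\gamma$ compares the large-deviation exponents of $R/T$ under the same two output laws. Since $\psi'$ maps $(-\infty,1/c)$ increasingly onto $(0,\infty)$, the function $\Lambda$ is smooth on $(0,\infty)$ and $\Lambda'=(\psi')^{-1}$.

### A. Two Auxiliary Lemmas

**Lemma 2.** *If $0<k<2$, then $\gamma''(1+\rho)>0$. If $0<k<1$, then $\gamma(x)>0$ for all positive $x\ne1+\rho$. If $1<k<2$, there is an $x^*>1+\rho$ such that $\gamma>0$ on $(0,x^*)\setminus\{1+\rho\}$ and $\gamma<0$ on $(x^*,\infty)$.*

*Proof:* Since $\psi'(0)=1+\rho$ and $\psi''(0)=v(1+\rho)^2$, we have $\gamma(1+\rho)=0$ and $\gamma''(1+\rho)=(1-1/v)/(1+\rho)^2$.

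Let $t=1/(1+\rho)-1/x$, so that $\gamma'(x)=t-\Lambda'(x)$. If $t\ge1/c$, this is positive. Otherwise, it has the sign of

$$\psi'(t)-x=\frac\rho{(1-ct)^2}-\frac\rho{(1-t)(1-(1+\rho)t)},$$

which is the sign of

$$p(t)=(1-t)\big(1-(1+\rho)t\big)-(1-ct)^2=t\big[(2c-2-\rho)-(c^2-1-\rho)t\big].$$

For $k<2$, both coefficients in parentheses on the right are positive. Hence, $p(t)$ is a positive multiple of $t(t_1-t)$ for some $t_1>0$.

If $k<1$, then $c>1+\rho$ and $p(1/c)>0$, so $t_1>1/c$. Thus, $\gamma'(x)$ has the sign of $x-1-\rho$.

If $1<k<2$, then $1/(1+\rho)<1/c$ and $p(1/(1+\rho))<0$, so $t_1<1/(1+\rho)$. Thus, $\gamma$ decreases up to $1+\rho$, then increases, and then decreases. Its limiting slope is $1/(1+\rho)-1/c<0$. ∎

**Lemma 3.** *Let $0<k<\infty$. Then $I'(\rho)/T\to1/(1+\rho)$, and $I(a)/T\to\log(1+a)$ for every $a>0$. If $a_T\to a\ge0$, then*

$$G(a_T)/T\to\gamma(1+a).$$

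*If in addition $a>0$, then $\liminf G''(a_T)/T\ge\gamma''(1+a)$.*

*Proof:* Lemma 1 and (5) give $j\to1/(1+\rho)$, and hence the limit of $I'(\rho)/T$. For the other claims, we use the function $V$ in (7), which satisfies

$$d(a)=\mathbb EV(R_a)-T-\log(1+\tau a).\tag{9}$$

We first estimate $V$ locally by the saddlepoint method [15]. Let $f(r)=r^{T-1}e^{-V(r)}/(T-1)!$ be the density of $R_\rho$, and let $\psi_T(t)=T^{-1}\log\mathbb Ee^{tR_\rho}$. By (2), $\psi_T\to\psi$ uniformly on a complex neighborhood of each $t<1/c$. Given $x_T\to x>0$, let $t_T$ solve $\psi_T'(t_T)=x_T$. Then $t_T\to\Lambda'(x)$.

The tilted density $e^{t_Tr-T\psi_T(t_T)}f(r)$ has mean $Tx_T$ and variance $T\psi_T''(t_T)$. After standardization, its characteristic function converges to $e^{-u^2/2}$. The tilted law has an independent summand $\Gamma_{T-1}/(1-t_T)$. For large $T$ and some $c_1>0$, the modulus of this characteristic function is therefore at most

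$$(1+c_1u^2/T)^{-(T-1)/2}\le(1+c_1u^2/5)^{-2}.\tag{10}$$

By Fourier inversion and dominated convergence, the standardized density and its first two derivatives converge at zero to those of the standard normal density. Hence,

$$T^{-1}\log f(Tx_T)\to-\Lambda(x),\qquad T(\log f)''(Tx_T)\to-\Lambda''(x).$$

By Stirling's formula, this means that

$$\frac{V(Tx_T)}T\to\Lambda(x)+\log x+1,\qquad TV''(Tx_T)\to\Lambda''(x)-\frac1{x^2}=-\gamma''(x).\tag{11}$$

We next need global bounds. Jensen's inequality in (7) gives $0\le V(r)\le r+T\rho$. Let $r=\|\mathbf y\|^2$. Since $\mathbb E[e^{\|\mathbf W\|^2}\mid\mathbf y]=e^{V(r)}$, a second application of Jensen's inequality gives $\mathbb E[\|\mathbf W\|^2\mid\mathbf y]\le r+T\rho$ (cf. [16]). Thus, $|V'(r)|\le\sqrt{1+T\rho/r}$. Differentiating (7) twice along the ray through $\mathbf y$, we find

$$2V'(r)+4rV''(r)=2-4\operatorname{Var}\big[\operatorname{Re}(\mathbf y^{\mathsf H}\mathbf W)/\|\mathbf y\|\ \big|\ \mathbf y\big].$$

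So $|V''(r)|$ is bounded by a polynomial in $1/r$, and

$$TV''(Tx)\le\frac{1+\sqrt{1+\rho/x}}{2x}.\tag{12}$$

Now, $R_{a_T}/T\to1+a$ in mean square. By (9), (11), and the linear bound on $V$,

$$d(a_T)/T\to\log(1+a)+\Lambda(1+a).$$

Taking $a_T=\rho$ gives $I(\rho)/T\to\log(1+\rho)$. This proves the claim on $I$, because $\rho$ is arbitrary. The limit of $G(a_T)/T$ follows.

Finally, given $H$, the variable $R_a$ is distributed as $\Gamma_{T+M}$, with $M$ Poisson of mean $Ta|H|^2$. Differentiating with respect to a Poisson mean produces a forward difference. Integration by parts gives $\mathbb EV(\Gamma_{m+1})-\mathbb EV(\Gamma_m)=\mathbb EV'(\Gamma_{m+1})$, and likewise for $V'$. Therefore,

$$\frac{d''(a)}T=\frac{\tau^2}{T(1+\tau a)^2}+\mathbb E\big[|H|^4\,TV''(\Gamma_{T+2+M})\big].$$

Along $a_T$, the integrand converges in probability to $-\gamma''(1+a)$ by (11). Its positive part is uniformly integrable by (12), because each fixed moment of $|H|$ and of $T/\Gamma_{T+2}$ stays bounded. The reverse Fatou lemma completes the proof. ∎

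### B. The Three Regimes

**Theorem 4.** *Fix $\rho>0$, and let $T\to\infty$ with $\kappa/T\to k$.*

1. *If $0\le k<1$, then $\Delta=0$ for all sufficiently large $T$.*
2. *If $1<k<2$, then, with $x^*$ as in Lemma 2,*
$$-\frac1T\log\Delta\to\phi\Big(\frac{x^*}{1+\rho}\Big)>0.$$
3. *If $2\le k\le\infty$, then $\Delta\to\frac12\phi(v)$ and*
$$C=T\log(1+\rho)-\log(1+\rho/k)+o(1).$$

*Proof:* We start with an observation for $0<k<2$. Let $A>\rho$ be such that $\gamma>0$ on $[1,1+A]\setminus\{1+\rho\}$. Then

$$G\ge0\ \text{ on }[0,A]\ \text{ for all large }T.\tag{13}$$

Indeed, by Lemmas 2 and 3, $G$ is eventually convex on a fixed neighborhood of $\rho$, and $G(\rho)=G'(\rho)=0$. On the rest of $[0,A]$, the function $G/T$ converges uniformly to a positive limit.

*Part 1.* Let $k=0$. By Lemma 1, $j$ stays bounded away from $1$. The left-hand sides of (A) and (B) therefore grow linearly in $T$, whereas the right-hand sides are $o(T)$. Theorem 2 applies.

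Let $0<k<1$. For $x\ge1$, the bound (8) implies

$$G(\rho x)\ge\big[T(1-j)-(\kappa+2)(1-\alpha)\big](x-1)-T\log x .$$

The bracket, divided by $T$, tends to

$$\frac\rho{1+\rho}-\frac{k\rho}{k+\rho}=\frac{\rho^2(1-k)}{(1+\rho)(k+\rho)}>0.$$

Hence, there is a fixed $A$ such that $G\ge0$ on $[A,\infty)$ for all large $T$. Together with (13) and (3), this gives $\Delta=0$.

*Part 2, upper bound.* Fix $A\in(\rho,x^*-1)$ and $0<\eta<\phi\big(\frac{1+A}{1+\rho}\big)$. Let $\theta=e^{-T\eta}$ and

$$Q=(1-\theta)Q_\rho+\theta\,\mathcal{CN}\big(\mathbf 0,(1+A)\mathsf I_T\big).$$

For $a\le A$, we keep only the first component. By (13),

$$D(P_{\mathbf x}\|Q)\le I(\rho)+I'(\rho)(a-\rho)-\log(1-\theta).$$

For $a>A$, we keep only the second component and obtain

$$D(P_{\mathbf x}\|Q)\le T\Big[\eta+\log(1+A)+\frac{a-A}{1+A}\Big].$$

For large $T$, this affine function lies below $I(\rho)+I'(\rho)(a-\rho)$ on $[A,\infty)$. Indeed, by Lemma 3 and the choice of $\eta$, it is smaller at $A$ and has a smaller slope. So (3) gives $\Delta\le-\log(1-e^{-T\eta})$. The exponent $\eta$ can be taken arbitrarily close to $\phi(x^*/(1+\rho))$.

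*Part 2, lower bound.* Fix $a>x^*-1$. Since $\gamma(1+a)<0$, we can choose $x\in(x^*,1+a)$ such that $\Lambda(x)>\phi\big(\frac{1+a}{1+\rho}\big)$. We apply (4) with $\theta=e^{-T\Lambda(x)}$.

The event $\{R\ge Tx\}$ has probability tending to one under $Q_a$. By stochastic monotonicity and the Chernoff bound, its probability under $\bar Q_\theta$ is at most $e^{-T(\Lambda(x)-o(1))}$. Data processing then gives

$$D(Q_a\|\bar Q_\theta)\ge T(\Lambda(x)-o(1)).$$

Moreover, $I'\le h'$ and (5) give

$$(1-\theta)\big[I(\rho)-I(a_\theta)\big]\le\theta T\,\frac{a-\rho}{1+a_\theta}.$$

By Lemma 3,

$$\Delta\ge Te^{-T\Lambda(x)}\Big[\Lambda(x)-\phi\Big(\frac{1+a}{1+\rho}\Big)-o(1)\Big].$$

As $a\downarrow x^*-1$, we have $\Lambda(x)\to\Lambda(x^*)=\phi(x^*/(1+\rho))$. This matches the upper bound.

*Part 3.* Let $\nu$ be the law of $(1+\rho)\Gamma_T$. Comparing the output law with $\mathcal{CN}(\mathbf 0,(1+\rho)\mathsf I_T)$ and using data processing, we find that every admissible input satisfies

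$$I(\mathbf X;\mathbf Y)\le T\log(1+\rho)-\mathbb E\log(1+\tau a)-D(P_R\|\nu).\tag{14}$$

Here, $a=\|\mathbf X\|^2/T$ is random. Equality holds if $\mathbf X$ is isotropic and $\mathbb Ea=\rho$.

Fix $\sigma\ge0$ and let $\xi$ be standard normal. For large $T$, consider the isotropic input with

$$a=\rho+(1+\rho)\,\sigma\,T^{-1/2}\,\xi\,\mathbb 1\{|\xi|\le T^{1/4}\}.$$

We claim that, for this input,

$$D(P_R\|\nu)\to\tfrac12\phi(v+\sigma^2).\tag{15}$$

Let $y=R/(T(1+\rho))$ and $\tilde R=\sqrt T(y-1)$. By (2), each conditional cumulant of $R$ given $a$ is $O(T)$, uniformly in $a$. Hence, $\tilde R$ converges to $\mathcal N(0,v+\sigma^2)$ together with all its moments. The independent summand $\Gamma_{T-1}$ gives a bound of the form (10), so the densities $\tilde f$ of $\tilde R$ converge pointwise and are bounded by a constant $c_2$.

Fatou's lemma, applied to $\tilde f\log(c_2/\tilde f)$, shows that the entropy of $\tilde R$ is asymptotically at least $\frac12\log(2\pi e(v+\sigma^2))$. The Gaussian maximum-entropy bound gives the reverse inequality.

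By Stirling's formula, the negative log-density of $\nu$ in the coordinate $\tilde R$ is

$$\tfrac12\log(2\pi)+T\phi(y)+\log y+o(1).$$

Here, $T\phi(y)\le\tilde R^2/y$, and each fixed negative moment of $y$ stays bounded. So $\mathbb E[T\phi(y)+\log y]\to(v+\sigma^2)/2$, which proves (15).

Taking $\sigma=0$ in (15), we obtain

$$I(\rho)=T\log(1+\rho)-\log(1+\tau\rho)-\tfrac12\phi(v)+o(1).\tag{16}$$

Since $k\ge2$, we may also take $\sigma^2=1-v$. Then $D(P_R\|\nu)\to0$, and Jensen's inequality gives

$$C\ge T\log(1+\rho)-\log(1+\tau\rho)-o(1).$$

For the reverse bound, take any sequence of admissible inputs with $I(\mathbf X;\mathbf Y)\ge I(\rho)$. By (14) and (16), $D(P_R\|\nu)$ is bounded. For $\epsilon>0$, the event $\{R<T(1+\rho-\epsilon)\}$ has vanishing probability under $\nu$, and hence also under $P_R$. Its conditional probability given $a$ tends to one, uniformly over $a\le\rho-2\epsilon$. Thus, $\Pr[a\le\rho-2\epsilon]\to0$.

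Since $\tau$ is bounded and $\epsilon$ is arbitrary, $\mathbb E\log(1+\tau a)\ge\log(1+\tau\rho)-o(1)$. Now (14) and $\tau\to1/k$ give the formula for $C$, and (16) gives the limit of $\Delta$. ∎

*Remark:* The two thresholds have different origins. For $k>1$, the far upper tail of the received energy is lighter under $Q_\rho$ than under the Gaussian law, and a rarely used outer shell fills it. For $k>2$, the variance of the received energy is too small as well, and it pays to vary the energy of every block.

## V. Numerical Results

We apply Theorems 1 and 2 to the setting of [1, Fig. 1], where $\rho=6$ dB and $T\le84$. Only closed-form bounds are needed.

Let $T\ge24$. For $\kappa\in\{0,1\}$, Lemma 1 gives $j\le0.405$. For $\kappa=10$, we use the Cauchy–Schwarz bound

$$\omega\le1-\frac\rho{1+\rho\,\mathbb E|H|^4},\qquad \mathbb E|H|^4=1+\frac{2\kappa+1}{K^2},$$

which gives $j\le0.303$. In these cases, $T(1-j)>14$, so (A) holds. Each entry of the following table lists a lower bound on the left-hand side of (B), followed by an upper bound on its right-hand side.

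| | $T=24$ | $T=42$ | $T=84$ |
|---|---|---|---|
| $\kappa=0$ | 7.4, 7.2 | 12.9, 8.3 | 25.9, 9.7 |
| $\kappa=1$ | 7.4, 6.8 | 12.9, 7.9 | 25.9, 9.3 |
| $\kappa=10$ | 11.9, 11.8 | 20.8, 13.1 | 41.7, 14.7 |

Shell codes therefore achieve the average-power capacity exactly at all nine points. By Theorem 1, they are strictly suboptimal for $\kappa=10$ and $T\le12$, and along the entire curves $\kappa=10^2$ and $\kappa=10^3$. At this SNR, the limiting loss for $k=\infty$ in Theorem 4 is about $0.27$ bit per block.

## VI. Conclusion

On the single-antenna noncoherent Rician block-fading channel, the equal-energy constraint is free at sufficiently large SNR if $\kappa<T-2$, and it is never free otherwise. For long blocks at fixed SNR, with $\kappa/T$ converging, its cost per block remains bounded away from zero only if the limit exceeds $2$.

The min-max converse of [1] tends to $I(\rho)/T$ per channel use as the number of blocks grows. Whenever $\Delta>0$, sufficiently long codes that obey only the total-energy constraint therefore exceed it.

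Two cases remain open: the boundary $k=1$ in Theorem 4, and the parameters below the SNR range of Theorem 3 for which (A) holds but (B) fails.
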